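\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,tikz}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\Sym}{\operatorname{Sym}}

\title{The Cost of 3D Rotational Symmetry in Tensor Networks\\ Is Determined by a Spin Area Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotationally invariant functions and states are commonly built from networks of symmetric tensors. We determine how much this restriction costs on the $N\times N$ square lattice. Let $\chi$ be the least bond dimension of an invariant tensor, and let $\kappa\ge1$ measure the largest ratio between the spin of a region and the length of its boundary. We prove that the least bond dimension with symmetric tensors satisfies
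\[
\max(\chi,\kappa)\le\chi_\sym\le C\chi\min(\kappa\log N,\,N).
\]
The upper bound uses only $O(\chi)$ irreducible representations per bond. An approximate version shows that symmetry costs a polylogarithmic factor for all exponentially clustering states, including unique gapped ground states. The worst-case factor $N$ is optimal. Finally, we give one fixed tensor whose contraction on every torus is invariant but has no symmetric network of bounded bond dimension.
\end{abstract}

\section{Introduction}
Physical quantities do not depend on the orientation of the coordinate axes. Equivariant neural networks \cite{TFN} and simulations of quantum magnets \cite{SPV,MOP} exploit this in the same way. They build a large invariant tensor by contracting small tensors, each of which is invariant itself. Zhang, Wang, Zhang, Dong and He \cite{Z} showed that such symmetric tensor networks produce all $SO(3)$ invariant and equivariant polynomials. They proposed structured networks, among them projected entangled pair states (PEPS) \cite{VC}, as a route to efficient implementations.

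That proposal raises a quantitative question. \emph{If an invariant tensor has a small network, does it have a small network made of symmetric tensors?} The answer is yes for trees \cite{SV} and for injective PEPS \cite{PG}. Singh and Vidal \cite{SV} showed that symmetry can cost something once the network has loops: a $\mathbb Z_3$ invariant state on a triangle has bond dimension $2$, but needs $3$ with symmetric tensors. For rotations on the $N\times N$ lattice, direct group averaging along a spanning tree costs a factor of order $N^6$. We are not aware of an earlier result that decides whether the true cost is bounded, or that identifies the tensors for which it is large.

In this work, we answer both questions. A symmetric network obeys a \textbf{\textit{spin area law}}: the spin of a region is at most the total spin of the bonds that leave it. We show that this necessary condition is also sufficient, up to a logarithmic factor. No injectivity or translation invariance is assumed.

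The main contributions are:
\begin{enumerate}
\item We characterize the symmetric bond dimension of every invariant tensor, up to a square and a factor $O(\log N)$, by its ordinary bond dimension and its area law constant. If bonds are measured by their number of irreducible summands, symmetry costs only a constant factor (Theorem \ref{main}).
\item We extend the characterization to approximate representations. For exponentially clustering states, any approximating PEPS can be made symmetric at polylogarithmic cost (Theorem \ref{approx} and Corollary \ref{cluster}).
\item We show that exact averaging over rotations costs an unconstrained PEPS only a constant factor. It follows that the largest possible ratio between symmetric and ordinary bond dimension is $\Theta(N)$ (Theorem \ref{wall}).
\item We show that a global rotational symmetry of a translation-invariant PEPS need not be realizable by symmetric tensors of any fixed size (Theorem \ref{uniform}).
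\end{enumerate}

\section{Preliminaries}
\subsection{Spins and invariant tensors}
We work over $\C$ with $G=SU(2)$, so that half-integer spins are covered too. The irreducible representation of spin $j$ is $V_j=\Sym^{2j}\C^2$. The representations with integer spins are those of $SO(3)$.

Let $\Lambda$ be the $N\times N$ grid with open boundary, where $N=2^h\ge2$. Fix $L\in\{\frac12,1,\frac32,\dots\}$. Each site $v$ carries a finite-dimensional unitary representation $H_v$ whose spins belong to $\{L,L-1,\dots\}$. For integer $L$ this includes all Cartesian tensors of rank at most $L$ and all spherical tensors of type at most $L$, and every bond that we construct is then a representation of $SO(3)$. Unless stated otherwise, $C$ and implied constants depend only on $L$. Logarithms are to base $2$.

Write $H_A=\bigotimes_{v\in A}H_v$. An invariant tensor $\psi\in H_\Lambda$ can be read as an invariant multilinear function, as an equivariant map if some legs are outputs, or as a singlet state. The total spin $J_A$ of $A\subset\Lambda$ is the operator equal to $j$ on the spin-$j$ isotypic component of $H_A$. We write $[J_A\le k]$ for its spectral projector. These projectors commute for nested or disjoint sets.

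A \emph{block of level $i$} is one of the $4^{h-i}$ squares of side $2^i$ that tile $\Lambda$. For $i\ge1$ it has four \emph{children} of level $i-1$, and its spins are integers.

\subsection{Tensor network}
A PEPS has a bond space on each edge and a tensor at each site $v$. This tensor has an open leg in $H_v$ and one leg for each incident edge. The bond dimension is the largest dimension of a bond space. We denote by $\chi(\psi)$ the least bond dimension of a PEPS that contracts to $\psi$.

We will obtain PEPS by \emph{drawing} other networks on $\Lambda$. Each tensor is placed at a site, and each contracted index, or \emph{wire}, follows a lattice path. Wires may cross at sites. The bond space of an edge is the tensor product of the wires that use it.

\subsection{Symmetric tensor network}
\begin{definition}
A network is \textbf{symmetric} if each bond carries a representation of $G$, acting dually at its two ends, and each tensor is invariant. For invariant $\psi$, we denote by $\chi_\sym(\psi)$ the least bond dimension of a symmetric PEPS that contracts to $\psi$. The irreducible summands of a bond are its \textbf{multiplets}.
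\end{definition}
A drawing of a symmetric network is a symmetric PEPS.

\begin{definition}
Let $j_A(\psi)$ be the least $k\ge0$ with $[J_A\le k]\psi=\psi$, and let $\partial A$ be the set of edges leaving $A$. The \textbf{area law constant} of $\psi$ is
\[
\kappa(\psi)=\max\Big(1,\ \max_{\emptyset\ne A\subsetneq\Lambda}\frac{j_A(\psi)}{|\partial A|}\Big).
\]
\end{definition}

\begin{lemma}\label{area}
On any graph, if $\psi$ has a symmetric network whose bond spins are at most $s$, then $j_A(\psi)\le s|\partial A|$ for every $A$. For bond dimension $D$ one can take $s=(D-1)/2$.
\end{lemma}
\begin{proof}
The tensors in $A$ contract to an intertwiner $T$ from the product of the bonds in $\partial A$ to $H_A$, and $\psi\in(\operatorname{im}T)\otimes H_{A^c}$. The domain of $T$ has spins at most $s|\partial A|$.
\end{proof}

\section{Symmetrizing tensor networks}
Our main result is a converse to Lemma \ref{area}.

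\begin{theorem}\label{main}
Every invariant tensor $\psi\in H_\Lambda$ satisfies
\begin{equation}
\max\big(\chi(\psi),\kappa(\psi)\big)\le\chi_\sym(\psi)\le C\,\chi(\psi)\min\big(\kappa(\psi)\log N,\ N\big).
\end{equation}
The upper bound is achieved with at most $C\chi(\psi)$ multiplets per bond, each of spin at most $C\min(\kappa(\psi)\log N,N)$.
\end{theorem}

The construction leaves the given PEPS unchanged and lets $G$ act trivially on its bonds. Each site reads its open leg in a local reference frame, which makes the site tensor symmetric. A second network forces the frames to agree by merging them block by block. The degree of the frame grows with the volume of the block, but if the block has small spin, most of this degree is a power of a determinant and can be divided out. We must carry out the merging and the division with small tensors, and fit all scales into one lattice.

\subsection{Polynomial frames}
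Let $M$ be a variable $2\times2$ matrix and $\delta=\det M$. For a representation $(E,\rho)$ with spins in $\{k,k-1,\dots\}$, let $\rho_E^{[k]}(M)$ act on each summand of spin $j$ as
\begin{equation}\label{lift}
\delta^{\,k-j}\Sym^{2j}(M).
\end{equation}
This is the unique polynomial map with $\rho_E^{[k]}(\lambda g)=\lambda^{2k}\rho(g)$ for $\lambda\in\C$ and $g\in SL_2(\C)$. Hence, for $g\in G$,
\begin{equation}\label{mult}
\rho_E^{[k]}(gM)=\rho(g)\rho_E^{[k]}(M),\qquad
\rho_E^{[k]}(M)\otimes\rho_{E'}^{[k']}(M)=\rho_{E\otimes E'}^{[k+k']}(M).
\end{equation}
We use two graded algebras $\A=\bigoplus_d\A_d$, in both of which the entries of $M$ lie in $\A_1$.

\textbf{Matrix frames.} Here $\A_d$ consists of the homogeneous polynomials of degree $d$ in $M$, and $G$ acts through $M\mapsto gM$.

\textbf{Spinor frames.} Here $\A_d$ consists of the polynomials in $x,y,z\in\C^2$ that are homogeneous of degree $d$ in each spinor. With $[x,y]=\det(x\,|\,y)$, we put
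\begin{equation}
M=\big(\,[y,z]\,x\ \big|\ [z,x]\,y\,\big),\qquad\text{so that}\qquad\delta=[x,y][y,z][z,x].
\end{equation}
Applying $g$ to the three spinors again replaces $M$ by $gM$.

By (\ref{mult}), the map
\begin{equation}\label{site}
H_v\to H_v\otimes\A_{2L},\qquad \eta\mapsto\rho_{H_v}^{[L]}(M)\,\eta
\end{equation}
takes invariant values. Composing an arbitrary site tensor with it therefore gives a symmetric tensor with one extra leg.

\subsection{Merging frames}
Fix an even integer $m$. A \emph{cable} is a wire carrying $\Sym^mW\subset W^{\otimes m}$, and we call the $m$ factors its \emph{strands}. For matrix frames, $W=\A_1$, and a cable has dimension $\binom{m+3}3$. For spinor frames there are three \emph{families} of cables. In each, $W$ is the space of linear forms in one spinor, and a cable is the irreducible representation $V_{m/2}$.

A tensor on several cables \emph{stores} the polynomial obtained by multiplying its factors. Thus $\A_{qm}$ is stored on $q$ cables per family, and polynomials are multiplied by putting their cables side by side. Symmetrizing all the strands of a family does not change the stored polynomial.

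A \emph{triangular array} of size $q$ is the following network on a $q\times q$ grid. Cable $a$ enters from the left along row $a$, turns at $(a,a)$, and leaves upwards. A four-leg tensor $R_{ab}$ sits where cables $a<b$ cross. For $q=4$ it is
\[
\begin{tikzpicture}[scale=0.5,baseline=(current bounding box.center)]
\foreach \a in {1,2,3,4}{\draw[thick,rounded corners] (0,\a) node[left]{\small$\a$} -- (\a,\a) -- (\a,5);}
\foreach \a/\b in {1/2,1/3,1/4,2/3,2/4,3/4}{\fill (\a,\b) circle (5pt);}
\end{tikzpicture}
\]
The next lemma is a form of the classical fusion procedure \cite{Jucys,KRS,Cher}. We include a proof in Appendix \ref{app:fusion}.

\begin{lemma}\label{fusion}
There are symmetric tensors $R_{ab}$ for which the triangular array is the symmetrizer $(\Sym^mW)^{\otimes q}\to\Sym^{qm}W$.
\end{lemma}

\subsection{Dividing frames}
A \emph{control wire} carries $\C^2$ with the trivial action. A \emph{small tensor} has at most four cables and at most two control wires.

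\begin{lemma}\label{division}
Let $q\ge q'\ge0$, with $q>0$ and $q-q'$ even, and put $t=(q-q')m/2$. For either kind of frame there is a symmetric network from $q$ cables per family to $q'$ cables per family that acts on stored polynomials by a linear map $\tau:\A_{qm}\to\A_{q'm}$ with these properties:
\begin{enumerate}
\item $\tau(\delta^tf)=f$ for all $f\in\A_{q'm}$.
\item For matrix frames, $\tau(\delta^ap)=0$ if $a<t$ and $p$ is an entry of $\Sym^{qm-2a}(M)$.
\end{enumerate}
The network has at most six triangular arrays of size at most $q$, together with $O(q)$ small tensors and $O(q)$ wires outside the arrays. Each input cable ends at an array. The implied constants are absolute, and in particular independent of $m$.
\end{lemma}
The proof is given in Appendix \ref{app:division}.

\subsection{Constructing the symmetric network}
Given positive numbers $K=(K_1,\dots,K_{h-1})$, let $\mathcal I_K$ be the space of invariant tensors with $j_B(\psi)\le K_i$ for all blocks $B$ of each level $1\le i<h$. Put
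\begin{equation}
\sigma=1+\sum_{i=1}^{h-1}\frac{K_i}{2^i}.
\end{equation}
A block of level $i$ emits about $K_i/m$ cables and contains $2^i$ rows. So if $m$ is a large multiple of $\sigma$, every level can be given its own rows and columns. This leads to the following proposition, proved in Appendix \ref{app:frames}.

\begin{proposition}\label{frames}
There are linear operators $Q_{\rm mat}$ and $Q_{\rm spin}$ on $H_\Lambda$, both equal to the identity on $\mathcal I_K$, such that the following holds for every $\varphi\in H_\Lambda$, invariant or not.
\begin{enumerate}
\item $Q_{\rm spin}\varphi$ has a symmetric PEPS with at most $C\chi(\varphi)$ multiplets per bond, each of spin at most $C\sigma$.
\item $Q_{\rm mat}\varphi$ has a symmetric PEPS of bond dimension at most $C\chi(\varphi)\sigma^3$, with spins at most $C\sigma$. Moreover, $Q_{\rm mat}$ is an orthogonal projector.
\end{enumerate}
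\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound follows from Lemma \ref{area}. A block of level $i$ has $4^i$ sites and at most $4\cdot2^i$ boundary edges. Hence $\psi\in\mathcal I_K$ for $K_i=\min(4\kappa(\psi)2^i,L4^i)$, and then $\sigma\le1+\min(4\kappa(\psi)\log N,LN)$. Apply part 1 of Proposition \ref{frames} to $\varphi=\psi$.
\end{proof}

The added network does not depend on $\varphi$. Viewed as a trainable model, the symmetric PEPS has exactly the free parameters of the unconstrained one.

\section{Generalization to approximate representations}
A network obtained by optimization only approximates its target, and it is usually not invariant. Let $\psi$ be an invariant unit vector and $0<\varepsilon<\frac12$. Define $\chi^\varepsilon(\psi)$, $\chi^\varepsilon_\sym(\psi)$ and $\kappa^\varepsilon(\psi)$ by minimizing $\chi$, $\chi_\sym$ and $\kappa$ over the tensors within distance $\varepsilon$ of $\psi$. In the last two cases we minimize over invariant tensors only. The three minimizers need not be related.

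\begin{theorem}\label{approx}
For every such $\psi$ and $\varepsilon$,
\begin{equation}
\max\big(\chi^\varepsilon(\psi),\kappa^\varepsilon(\psi)\big)\le\chi_\sym^\varepsilon(\psi),\qquad
\chi_\sym^{2\varepsilon}(\psi)\le C\,\chi^\varepsilon(\psi)\big(\kappa^\varepsilon(\psi)\log N\big)^3.
\end{equation}
\end{theorem}
\begin{proof}
The first inequality follows from Lemma \ref{area}. Since $Q_{\rm mat}$ is an orthogonal projector whose range contains $\mathcal I_K$, every $\varphi$ satisfies
\begin{equation}\label{error}
\|Q_{\rm mat}\varphi-\psi\|\le\|\varphi-\psi\|+\operatorname{dist}(\psi,\mathcal I_K).
\end{equation}
Take $\varphi$ attaining $\chi^\varepsilon(\psi)$ and $K_i=4\kappa^\varepsilon(\psi)2^i$. Both terms on the right are then at most $\varepsilon$.
\end{proof}

With short-range correlations, the spin of a square fluctuates like the square root of its volume. In two dimensions this is the order of its perimeter, so the area law nearly holds. To be precise, call $\psi$ \emph{$(c_0,\xi)$-clustering} if
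\begin{equation}\label{clus}
|\langle XY\rangle-\langle X\rangle\langle Y\rangle|\le c_0\,|Z|\,\|X\|\|Y\|\,e^{-r/\xi}
\end{equation}
whenever $X$ acts on one site and $Y$ acts on a set $Z$ at distance $r\ge1$ from it. Here $\langle X\rangle=\langle\psi,X\psi\rangle$. The unique ground state of a gapped Hamiltonian with bounded finite-range interactions satisfies (\ref{clus}), with constants depending only on the gap and on the strength and range of the interactions \cite{HK,NS}. If the Hamiltonian commutes with $G$, this state is invariant.

\begin{corollary}\label{cluster}
Let $\psi$ be invariant and $(c_0,\xi)$-clustering, and let $\varphi$ be any PEPS of bond dimension $D$. There is a symmetric PEPS $\varphi'$ with $\|\varphi'-\psi\|\le\|\varphi-\psi\|+\varepsilon$, whose bond dimension is $O(D\log^{12}(N/\varepsilon))$ and whose bond spins are $O(\log^4(N/\varepsilon))$. The constants depend only on $L$, $c_0$ and $\xi$.
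\end{corollary}
See Appendix \ref{app:cluster} for the proof.

\section{Invariant tensors that require large symmetric bonds}
To show that the factor $N$ in Theorem \ref{main} is needed, we look for an invariant tensor with bounded $\chi$ that violates the area law as strongly as possible. Such tensors come from averaging. Let $P$ be the orthogonal projector of $H_\Lambda$ onto its invariants.

\begin{proposition}\label{reynolds}
Every $\varphi\in H_\Lambda$ satisfies $\chi(P\varphi)\le C\chi(\varphi)$.
\end{proposition}
The proof is given in Appendix \ref{app:reynolds}. Now let $H_v=V_L$ at every site, let $A$ be the left half of $\Lambda$, and average a ferromagnetic domain wall:
\begin{equation}
\psi_N=P\big(|L\rangle^{\otimes A}\otimes|{-L}\rangle^{\otimes A^c}\big).
\end{equation}

\begin{theorem}\label{wall}
The tensor $\psi_N$ is nonzero and $\chi(\psi_N)\le C$, but $\psi_N$ is orthogonal to every symmetric PEPS of bond dimension at most $LN$. Consequently, for $H_v=V_L$,
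\[
\max_{\psi\ \mathrm{invariant}}\ \frac{\chi_\sym(\psi)}{\chi(\psi)}=\Theta(N).
\]
\end{theorem}
\begin{proof}
The bound on $\chi$ is Proposition \ref{reynolds}. Put $l=LN^2/2$. The two factors are a highest and a lowest weight vector in two copies of $V_l$. Their product has overlap of modulus $(2l+1)^{-1/2}$ with the unit singlet in $V_l\otimes V_l$. So $\psi_N\ne0$ and $J_A\psi_N=l\psi_N$. Since $|\partial A|=N$, Lemma \ref{area} shows that a symmetric PEPS of bond dimension at most $LN$ has $j_A<l$. It is therefore orthogonal to $\psi_N$. The matching upper bound on the ratio is Theorem \ref{main}.
\end{proof}

For vector legs ($L=1$), $\psi_N$ is a multiple of the projector onto symmetric traceless tensors of rank $l$, which is $P_l^\dagger P_l$ in the notation of \cite{Z}. The worst case thus occurs for one of the basic objects of that framework.

\section{Translation-invariant networks}
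For an injective translation-invariant PEPS, a global symmetry already acts on the single tensor that defines the state \cite{PG}. Without injectivity, one might still hope to find a larger symmetric tensor that generates the same states. This is impossible in general.

\begin{theorem}\label{uniform}
There is a tensor with four bond legs, an open leg in $V_0^{\oplus2}\oplus V_1^{\oplus4}$, and nonnegative integer entries in a Cartesian basis, with the following properties. Its contraction $\Psi_N$ on the $N\times N$ torus is $SO(3)$ invariant for every $N$. If $N\ge32$ is a power of two, every symmetric PEPS for $\Psi_N$ on the torus, even a site-dependent one, has bond dimension at least $N/(16\log N)$.
\end{theorem}
The proof is given in Appendix \ref{app:uniform}.

\section{Related work}
\textbf{Symmetric tensor networks.} The general formalism is developed in \cite{SPV}, and \cite{Z} applies it to equivariant functions. The comparison of $\chi$ and $\chi_\sym$ was posed in \cite{SV}. Symmetric PEPS of small bond dimension are classified in \cite{MOP} and compared numerically with unconstrained networks in \cite{SO}. A recent preprint \cite{OAI} gives PEPS of polynomial bond dimension and error $1/N$ for unique ground states of uniformly gapped nearest-neighbour Hamiltonians on the square lattice. For rotationally invariant Hamiltonians, Corollary \ref{cluster} turns these into symmetric PEPS with bond spins $O(\log^4N)$.

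\textbf{Frames and fusion.} Simulating unconstrained operations by symmetric ones with a reference frame is a standard idea in quantum information \cite{KMP,BRS}. The issue here is the cost of sharing an exact frame across a lattice. The factorization of symmetrizers into $R$-matrices goes back to \cite{Jucys,KRS,Cher}, and our division step uses Cayley's $\Omega$ operator. Projecting angular momentum by Euler angles is also classical \cite{PY}.

\textbf{Layout and other tools.} Our drawing is in the spirit of the recursive circuit layouts of Leiserson \cite{Lei} and Valiant \cite{Val}, where separators of square-root size likewise cost a logarithm in side length. Encoding computations in translation-invariant PEPS is used in \cite{Scarpa} to prove that the presence of a symmetry is undecidable. The moment argument in Appendix \ref{app:cluster} follows the approach of Anshu \cite{Anshu}.

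\section{Conclusion and Discussion}
On the square lattice, an invariant tensor has a small symmetric network precisely when it has a small unconstrained network and obeys a spin area law, up to the losses stated in Theorems \ref{main} and \ref{approx}. Symmetry never requires many more multiplets. It can require larger spins, by a factor that is polylogarithmic for clustering states and linear in $N$ in the worst case.

These results concern representability. Our constants are large, the networks of Theorem \ref{main} are site-dependent, and we make no claim about their conditioning or the cost of contracting them. We do not know whether the factor $\log N$ can be removed. It also remains to treat higher-dimensional lattices and other nonabelian groups.

\newpage
\appendix

\section{Proof of Lemma \ref{fusion}}\label{app:fusion}
\begin{proof}
Consider $k$ strands with increasing integer labels, and a wiring diagram in which any two strands cross at most once. Let $s_p$ exchange positions $p$ and $p+1$ of $W^{\otimes k}$. To a crossing of the strands labelled $\alpha<\beta$ at these positions assign the operator $1+(\beta-\alpha)s_p$. Let $Y$ be the composition of these operators. Expanding both sides verifies the Yang--Baxter identity
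\[
(1+\lambda s_p)\big(1+(\lambda+\mu)s_{p+1}\big)(1+\mu s_p)=(1+\mu s_{p+1})\big(1+(\lambda+\mu)s_p\big)(1+\lambda s_{p+1}).
\]
For strands $\alpha<\beta<\gamma$, with $\mu=\beta-\alpha$ and $\lambda=\gamma-\beta$, it says that a braid move preserves $Y$. Any two reduced words of a permutation are related by braid moves and commutations \cite[Theorem 3.3.1]{BB}. So $Y$ depends only on the labels and the permutation.

Suppose that the labels are consecutive and the permutation is the reversal. For each $p$, the diagram can be chosen to begin with the crossing at positions $p,p+1$, whose operator is $1+s_p$. Thus $Ys_p=Y$ in the group algebra for all $p$. As $Y$ has nonnegative coefficients and is nonzero, it is a positive multiple of the symmetrizer $\Pi_k$.

Now give cable $a$ the labels $(a-1)m+1,\dots,am$. For $a<b$, let $X_{ab}$ be the operator of the diagram that carries cable $a$ across cable $b$. Let $X'_{ab}$ be the same crossing with the order inside both cables reversed. The reversal of their $2m$ strands can be drawn with the two internal reversals either first or last. Hence
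\[
X'_{ab}\,(\Pi_m\otimes\Pi_m)=(\Pi_m\otimes\Pi_m)\,X_{ab}.
\]
So $X'_{ab}$ preserves $\Sym^mW\otimes\Sym^mW$, and we let $R_{ab}$ be its restriction. It commutes with $G$ because it is a combination of permutations.

Finally, draw the reversal of all $qm$ strands by first reversing each cable and then crossing the cables as in the triangular array. This gives $(\prod X'_{ab})\,\Pi_m^{\otimes q}=c\,\Pi_{qm}$ with $c>0$. Absorb $1/c$ into one tensor. For $q=1$ there is nothing to prove.
\end{proof}

\section{Proof of Lemma \ref{division}}\label{app:division}
\begin{proof}
\textbf{A differential operator.} On polynomials in a $2\times2$ matrix, let $\Omega=\partial_{11}\partial_{22}-\partial_{12}\partial_{21}$. It is the Laplacian of the quadratic form $\delta$, and it commutes with $G$. By the harmonic decomposition, a homogeneous polynomial of degree $d$ is uniquely a sum of terms $\delta^ap$ with $\Omega p=0$ and $\deg p=d-2a$. Moreover,
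\[
\Omega(\delta^ap)=a(a+1+\deg p)\,\delta^{a-1}p.
\]
So $\delta^r\Omega^{r+t}$ kills $\delta^ap$ if $a<r+t$, and otherwise sends it to a nonzero multiple of $\delta^{a-t}p$. Solving a triangular system gives numbers $c_r$, depending on $d$ and $t$, such that
\begin{equation}\label{theta}
\theta=\sum_{r\ge0}c_r\,\delta^r\Omega^{r+t}
\end{equation}
sends $\delta^ap$ to $\delta^{a-t}p$ if $a\ge t$, and to $0$ otherwise. In particular $\theta(\delta^tf)=f$.

The entries of $\Sym^e(M)$ are combinations of polynomials $(u^{\mathsf T}Mu')^e$ with $u,u'\in\C^2$. These are killed by $\Omega$, since $\det(uu'^{\mathsf T})=0$. For matrix frames, $\tau=\theta$ therefore has both required properties.

For spinor frames, apply $\theta$ successively in the matrices $(x|y)$, $(y|z)$ and $(z|x)$, treating the third spinor as a parameter. Applied to $\delta^tf$, these steps remove $[x,y]^t$, $[y,z]^t$ and $[z,x]^t$, so their composition $\tau$ has property 1. Each step lowers two of the three degrees by $t$. As $t$ is a multiple of $m$ and $2t\le qm$, all degrees remain nonnegative multiples of $m$.

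\textbf{A network for $\theta$.} First symmetrize the family, or the two families, involved by Lemma \ref{fusion}. On a symmetrized tensor, applying $\Omega^k$ to the stored polynomial amounts to contracting any $k$ disjoint pairs of strands with the bilinear form of $\Omega$, up to a nonzero factor depending only on $k$ and the degrees. For spinor frames, a pair consists of one strand from each of the two families.

Group the cables into \emph{slots}. For matrix frames a slot is one cable and holds $s=m/2$ pairs. For spinor frames it is one cable from each of the two families and holds $s=m$ pairs. Unmatched cables are left alone. In both cases $s$ divides $t$, and there are at least $t/s$ slots. Remove $t/s$ slots by applying the invariant functional $\Omega^s$ to each, and let $n$ slots remain. The terms of (\ref{theta}) with $r>ns$ vanish for degree reasons. If $n=0$, only a scalar factor is still needed.

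Suppose that $n\ge1$. Let $E_e=\delta^e\Omega^e$ act on a single slot, where $\delta$ is the determinant of the matrix being treated. Write $r=(a-1)s+e$ with $1\le a\le n$ and $1\le e\le s$, allowing $e=0$ when $a=1$. Up to a nonzero scalar, the $r$-th term of (\ref{theta}) is realized by
\[
E_s^{\otimes(a-1)}\otimes E_e\otimes1^{\otimes(n-a)}.
\]
Indeed, this contracts $r$ further pairs and multiplies the stored polynomial by $\delta^r$. Collect the terms with the same $a$ into one combination $T_a$ of the $E_e$. Then $\theta$ is realized by $\sum_aE_s^{\otimes(a-1)}\otimes T_a\otimes1^{\otimes(n-a)}$. This is the upper right entry of
\[
\begin{pmatrix}E_s&T_1\\0&1\end{pmatrix}\begin{pmatrix}E_s&T_2\\0&1\end{pmatrix}\cdots\begin{pmatrix}E_s&T_n\\0&1\end{pmatrix},
\]
where the $a$-th factor acts on slot $a$. Each factor is a symmetric small tensor, with its two matrix indices as control wires. We use at most three such stages, each with at most two arrays, which gives the stated size.
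\end{proof}

\section{Proof of Proposition \ref{frames}}\label{app:frames}
\begin{proof}
\textbf{Parameters.} Let $c$ be a positive integer, to be fixed in the drawing below in terms of the absolute constants of Lemma \ref{division}. Let $b$ be the least integer with $2^b\ge8c$. Let $m$ be the least even integer with $m\ge\max(2L4^b,4c\sigma)$, so that $m\le C\sigma$.

If $h\le b$, apply (\ref{site}) at each site and multiply the extra legs along a spanning tree. At its root apply the operator $\tau$ of Appendix \ref{app:division} with $t=LN^2$. By (\ref{lift}) and (\ref{mult}), the result is $P$ for matrix frames and fixes all invariants for spinor frames. All added wires have bounded dimension. So assume $h>b$, and put
\[
q_b=1,\qquad q_i=\min\big(4q_{i-1},\,2\lceil K_i/m\rceil\big)\quad(b<i<h),\qquad q_h=0,\qquad k_i=q_im/2.
\]
Each $4q_{i-1}-q_i$ is even and nonnegative, and
\begin{equation}\label{budget}
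c\sum_{i=b}^{h-1}\frac{q_i}{2^i}\le c\Big(\frac{2\sigma}m+\frac4{2^b}\Big)\le1.
\end{equation}

\textbf{The network.} Take an optimal PEPS for $\varphi$, let $G$ act trivially on its bonds, and apply (\ref{site}) at each site. In each block of level $b$, multiply the extra legs along a spanning tree. This gives one wire carrying $\A_{2L4^b}$. An \emph{input tensor} multiplies by $\delta^{k_b-L4^b}$ and stores the result on one cable per family.

To each block of level $i>b$ attach a \emph{module}, namely the network of Lemma \ref{division} with $q=4q_{i-1}$ and $q'=q_i$. Its inputs are the cables emitted by its four children. We count the input tensors as part of the modules of level $b+1$. Since $q_h=0$, no cable is left open. We obtain a symmetric network for $Q\varphi$, where $Q$ is a linear operator independent of $\varphi$. We call it $Q_{\rm mat}$ or $Q_{\rm spin}$ according to the kind of frame.

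\textbf{The operator.} For a block $B$ of level $i\ge b$, let $Q_B$ be the product of the commuting projectors $[J_{B'}\le k_{i'}]$, over all blocks $B'\subseteq B$ with level $b<i'\le i$. Its range $E_B$ is a subrepresentation of $H_B$ with spins at most $k_i$. For $i=b$ this holds because $L4^b\le k_b$. Let $F_B\in\operatorname{End}(H_B)\otimes\A_{2k_i}$ be the operator-valued polynomial stored on the cables emitted by $B$. We claim that
\begin{equation}\label{claim}
F_B=\rho_{E_B}^{[k_i]}\,Q_B\quad\text{for matrix frames},\qquad
F_BQ_B=\rho_{E_B}^{[k_i]}\,Q_B\quad\text{for spinor frames}.
\end{equation}
For $i=b$ this is (\ref{mult}). For $i>b$, let $E$ be the tensor product of the spaces $E_{B'}$ of the children. By induction and (\ref{mult}), the module receives a polynomial that equals $\rho_E^{[4k_{i-1}]}$ on $E$. For matrix frames it vanishes on $E^\perp$. On a summand of $E$ of spin $j$, it equals $\delta^{4k_{i-1}-j}\Sym^{2j}(M)$.

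The module applies $\tau$ with $t=4k_{i-1}-k_i$. If $j\le k_i$, the result is $\delta^{k_i-j}\Sym^{2j}(M)$. If $j>k_i$, the result is zero for matrix frames. The summands with $j\le k_i$ form $E_B$, which proves (\ref{claim}).

At the top level $k_h=0$. Hence $Q_{\rm mat}=Q_\Lambda$ is an orthogonal projector, and $Q_{\rm spin}Q_\Lambda=Q_\Lambda$. For $\psi\in\mathcal I_K$, induction on $b<i<h$ gives $j_B(\psi)\le\min(K_i,4k_{i-1})\le k_i$, while $j_\Lambda(\psi)=0$. So $Q_\Lambda\psi=\psi$, and both operators fix $\psi$.

\textbf{The drawing.} Put $p_i=cq_{i-1}$. For $i=b+1,\dots,h$ in turn, cut the rows of $\Lambda$ into consecutive groups of $2^{i-1}$, and assign $p_i$ unused rows of each group to level $i$. This is possible because the levels up to $i$ need
\[
\sum_{i'=b+1}^{i}p_{i'}2^{i-i'}=2^{i-1}\,c\sum_{i'=b+1}^{i}\frac{q_{i'-1}}{2^{i'-1}}\le2^{i-1}
\]
rows in such a group, by (\ref{budget}). Assign columns in the same way.

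The \emph{lines} of a block $B$ of level $i$ are the rows and columns of level $i$, restricted to $B$. They form a subdivided $2p_i\times2p_i$ grid, with $p_i$ columns in the left half of $B$ and $p_i$ in the right half. Lines of different blocks, of equal or different levels, share no edge.

Fix $c$ so large that a module of level $i$ has two properties. At most $p_i/2$ wires outside arrays are attached to it, and the sizes of its arrays plus the number of its other tensors sum to at most $p_i$. This choice does not depend on $b$ or $m$.

Number these wires, and let the $a$-th one \emph{own} the $a$-th line of $B$ from each of the four sides. At least $p_i$ central rows and columns remain. Place the arrays and the other tensors along the diagonal of this central grid, in square boxes that share no row or column. A single tensor takes a $1\times1$ box.

Each leg leaves its box along a half-line. An array has one leg in each of its rows and columns, and the other tensors have at most four cables. So distinct cables can be given distinct half-lines. A half-line meets no other box, and it crosses a line owned by each wire of the module.

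Route a wire along the half-line of its first leg, then along the lines that it owns, and then along the half-line of its second leg. If it joins a child to its parent, it owns lines in both blocks. Their union is connected, because one of its two columns in the parent passes through the child and crosses its rows there. Each lattice edge now carries at most one cable and at most two control wires.

Finally add the spanning trees of the blocks of level $b$. Join their roots to the input tensors by simple paths inside the blocks of level $b+1$. This puts at most five more wires on each edge, of dimension bounded in terms of $L$.

Each bond space is thus the tensor product of the original bond with trivial action, a representation $Y$ with $\dim Y\le C$, and at most one cable. A cable has spins at most $m/2$. For matrix frames it has dimension $O(m^3)$. For spinor frames it is $V_{m/2}$, and $V_{m/2}\otimes Y$ has at most $\dim Y$ irreducible summands. This gives all the stated bounds.
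\end{proof}

\section{Proof of Corollary \ref{cluster}}\label{app:cluster}
\begin{proof}
Constants here depend on $L$, $c_0$ and $\xi$, and we may assume $c_0\ge1$. Let $B$ be a block of level $i\ge1$, and let $S=\sum_{v\in B}S^z_v$ be the $z$-component of its spin. Invariance gives $\langle S_v^z\rangle=0$.

Expand $\langle S^{2p}\rangle$ as a sum over $(v_1,\dots,v_{2p})\in B^{2p}$, and put $r=\max_a\min_{a'\ne a}\operatorname{dist}(v_a,v_{a'})$. Applying (\ref{clus}) at the most isolated site bounds the corresponding term by $2pc_0L^{2p}e^{-r/\xi}$. This bound is trivial for $r=0$.

To count the tuples with a given $r$, choose for each $a$ a partner $a'\ne a$ within distance $r$. There are at most $(2p)^{2p}$ choices of partners, and each defines a graph with at most $p$ components. Placing one site per component and then the others along spanning trees gives at most $|B|^p(2r+1)^{4p}$ tuples. Therefore
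\[
\langle S^{2p}\rangle\le2pc_0(2pL)^{2p}|B|^p\sum_{r\ge0}(2r+1)^{4p}e^{-r/\xi}\le\big(C_1p^3\,2^i\big)^{2p}.
\]
Put $K_i=2eC_1p^32^i$. By Markov's inequality, $|S|>K_i/2$ has probability at most $e^{-2p}$.

The reduced state on $B$ commutes with $G$. So, conditionally on $J_B=j$, the value of $S$ is uniform on $\{-j,\dots,j\}$, and $|S|\ge j/2$ with probability at least $\frac12$. It follows that $\|[J_B>K_i]\psi\|^2\le2e^{-2p}$.

There are fewer than $N^2/2$ blocks of positive level. Their projectors commute with each other and with $G$, so $\operatorname{dist}(\psi,\mathcal I_K)^2\le N^2e^{-2p}$. Take $p=\lceil\ln(N/\varepsilon)\rceil$. The distance is then at most $\varepsilon$, and $\sigma=O(p^3\log N)=O(\log^4(N/\varepsilon))$. By (\ref{error}) and Proposition \ref{frames}, $\varphi'=Q_{\rm mat}\varphi$ has the required properties.
\end{proof}

\section{Proof of Proposition \ref{reynolds}}\label{app:reynolds}
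\begin{proof}
\textbf{Functions of a sum.} Let $f$ be any function and let $n_v\in\{0,\dots,2L\}$. We first show that the tensor with entries $f(\sum_vn_v)$ is a PEPS of bounded bond dimension.

Give each block $B$ a carry $c_B\in\{0,\dots,2L\}$, with $c_{\{v\}}=n_v$. For each $i\ge1$, order the blocks of level $i$ along a path of adjacent blocks. Pass a remainder in $\{0,1,2,3\}$ along this path, starting from $0$, by the rule
\[
r_{\rm in}+\sum_{B'\text{ child of }B}c_{B'}=4c_B+r_{\rm out}.
\]
This determines all carries and remainders, and $c_B\le\lfloor(3+8L)/4\rfloor=2L$. If $r_i$ is the last remainder at level $i$, then
\[
\sum_vn_v=r_1+4r_2+\dots+4^{h-1}r_h+4^hc_\Lambda.
\]
Copy $r_i$ back along the path of level $i$. Next send a token labelled $c_\Lambda$ down from $\Lambda$: a block of level $i$ that holds it passes it to its child number $r_i$. The site that receives the token determines $r_1,\dots,r_h$. Its position and the label thus determine $\sum_vn_v$, and it contributes the weight $f(\sum_vn_v)$. All other allowed local configurations have weight $1$.

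This network has one tensor per block, each with boundedly many wires of bounded dimension. Use coordinates $0,\dots,N-1$. Place the tensor of a block of level $i\ge1$ at its lower left corner plus $(2^{i-1},2^{i-1})$, so that both coordinates have $2$-adic valuation $i-1$. Route each wire along the row of one endpoint and the column of the other. Wires of level $1$ stay within two adjacent $2\times2$ blocks. Wires from level $i\ge2$ to levels $i$ and $i-1$ stay within two adjacent blocks of level $i$, on lines of valuation $i-1$ or $i-2$. So each edge carries a bounded number of wires.

\textbf{The projector.} Since $N^2$ is even, $H_\Lambda$ is a representation of $SO(3)$. Writing its Haar measure in Euler angles gives
\[
P=f_0(S^z)\,f_1(S^y)\,f_0(S^z),\qquad f_1(k)=\frac12\int_0^\pi e^{-\mathrm i\beta k}\sin\beta\,d\beta.
\]
Here $S^y$ and $S^z$ are components of the total spin, and $f_0$ is the indicator of $0$. Each factor is diagonal in a product basis. Its entries are a function of $\sum_vn_v$, where $n_v-L$ is the eigenvalue at site $v$. By the first part, applying each factor multiplies the bond dimension by at most a constant.
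\end{proof}

\section{Proof of Theorem \ref{uniform}}\label{app:uniform}
\begin{proof}
Let $\mathcal P_w$ be the space of polynomials in $z_1,z_2,z_3$ of degree less than $2^w$. It is a representation of $SO(3)$. Let $O_i^-=\partial/\partial z_i$, and let $O_i^+$ be multiplication by $z_i$ followed by discarding the terms of degree $2^w$. Both triples transform as vectors. So for any fixed signs, the tensor
\begin{equation}\label{trace}
\operatorname{tr}_{\mathcal P_w}\big(O^\pm_{i_k}\cdots O^\pm_{i_1}\big)
\end{equation}
is invariant.

\textbf{The tensor.} A horizontal bond carries a flag bit and three data bits. A vertical bond carries a mark bit, which is constant along each column, and the finite data described below. The incoming flags cut a column into \emph{registers}. Each starts at a flagged site and extends upwards until just before the next one. A register of length $w$ receives three integers $a_1,a_2,a_3$ in binary, lowest bit first, which represent the monomial $z_1^{a_1}z_2^{a_2}z_3^{a_3}$.

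The open leg lies in $\C^2\otimes(V_0\oplus V_1\oplus V_1)$, where $\C^2$ is trivial and records the mark. An unflagged site uses $V_0$. A flagged site uses one of the two copies of $V_1$, thereby specifying a sign $\pm$ and an index $i\in\{1,2,3\}$. Its register does three things.
\begin{enumerate}
\item It checks that $a_1+a_2+a_3<2^w$, using a carry in $\{0,1,2\}$ that starts and ends at $0$.
\item It replaces $a_i$ by $a_i\pm1$, using a carry or borrow that must end at $0$.
\item For the sign $-$, it contributes the weight $a_i$. A token starts at the lowest site, gains a factor $2$ for each step upwards, and must stop inside the register at a site where the incoming bit of $a_i$ is $1$.
\end{enumerate}
These are weighted finite automata that read the register upwards. Their states, with the sign and the index, travel on the vertical bonds. A flagged site checks the final states of the automata arriving from below and starts new ones.

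In an unmarked column, the flag and the new data bits leave to the right. In a marked column, they first move up by one site along the vertical bond. These rules define one tensor, independent of $N$, with nonnegative integer entries.

\textbf{Invariance.} The \emph{pattern} of marks, flags and signs is recorded on the open legs by subspaces that rotations preserve. It suffices to treat one pattern at a time. A pattern without flags uses only trivial representations. Any other pattern contributes zero unless the flags of each column are those of the previous column, shifted according to its mark. In that case the registers keep their lengths from column to column and form closed cycles. Each cycle contributes a factor (\ref{trace}), since the check in the next column enforces the truncation. Hence $\Psi_N$ is invariant.

\textbf{The lower bound.} Let $w$ be the power of two with $2\log N\le w<4\log N$. For $N\ge32$, the number $2w$ divides $N$. Flag every $w$-th site of the first column, and mark exactly $w$ columns. One turn around the torus moves each register to the next one above it. So the $k=N^2/w$ registers form a single helical cycle.

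Starting in the first column, give the sign $+$ to the first $k/2$ registers and $-$ to the rest. Let $A$ be the union of the $+$ registers. It meets each column in a cyclic interval of length $N/2$. This interval moves by at most $w$ in total from the first column to the last, and it moves back by the same amount across the seam. Thus $|\partial A|\le2N+4w\le4N$.

Contract $\Psi_N$ with the product vector that selects this pattern, with $\zeta=(1,\mathrm i,0)$ on each $+$ leg and $\bar\zeta$ on each $-$ leg. Use the inner product on $\mathcal P_w$ in which monomials are orthogonal with squared norm $a_1!a_2!a_3!$. Then $O_i^-$ is the adjoint of $O_i^+$, so the contraction equals $\operatorname{tr}(X^\dagger X)$ with $X=(\zeta\cdot O^+)^{k/2}$. This is positive, because $k/2<N^2\le2^w$ gives $X1=(\zeta\cdot z)^{k/2}\ne0$.

On $A$, the product vector is a highest weight vector of spin $k/2$. Hence $j_A(\Psi_N)\ge N^2/(2w)$. By Lemma \ref{area}, every symmetric PEPS for $\Psi_N$ has a bond spin of at least $N/(8w)$. Its bond dimension is therefore at least $N/(4w)\ge N/(16\log N)$.
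\end{proof}

\end{document}
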